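# Error exponents for first-order stochastic convex optimization at a sharp minimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ramdas and Singh showed that minimizing a convex function that grows like $\|x-x^*\|^\kappa$, $\kappa>1$, has the same rate in $d$ dimensions as active learning in one. We ask what remains of this at the endpoint $\kappa=1$. There the error is exponentially small, so a constant factor in the number of queries changes the rate. Suppose $f(x)-f(x^*)\ge\lambda\|x-x^*\|$ and the stochastic gradients have second moment at most $1$. We obtain expected error $\exp(-\frac{\lambda^2T}{2+\pi}+o(T))$, uniformly in $d$. For small $\lambda$, no method improves $2+\pi$ beyond $4$, even on a line. For Gaussian noise of covariance $\sigma^2I_d$, we determine the optimal exponent to leading order in $\lambda$: it is $\frac{\lambda^2}{2(d+1)\sigma^2}$. The dimension-free method runs a one-dimensional bisection in every direction at once, with a single query serving them all.

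## 1 Introduction and problem setup

Let $S\subset\mathbb R^d$ be compact and convex, with Euclidean diameter at most $1$ and $0\in S$. For $\kappa\ge1$ and $0<\lambda\le1$, let $\mathcal F^\kappa$ consist of the $1$-Lipschitz convex functions on $S$ whose minimizer $x^*$ satisfies
$$f(x)-f(x^*)\ge\lambda\|x-x^*\|^\kappa\qquad\text{for all }x\in S.$$
These are the classes of Ramdas and Singh (2013a), who write $\lambda/2$ for our $\lambda$.

A stochastic first-order oracle answers a query $x\in S$ with an unbiased estimate of $f(x)$ and an unbiased estimate $\hat g$ of a subgradient $g(x)$, where $\|g(x)\|\le1$. We consider two noise models.

- The class $\mathcal O_1$ contains all oracles with $\mathbb E\|\hat g\|^2\le1$. A second moment $G^2\ge1$ is handled by replacing $\lambda$ with $\lambda/G$. Unit variance gives $G^2\le2$.
- The oracle $O_\sigma$ adds $N(0,\sigma^2I_d)$ noise to the subgradient and independent $N(0,1)$ noise to the value.

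A method $M$ knows $S$, $\lambda$ and the noise model. It makes $T$ queries and returns $\hat x_T\in S$. The minimax point-error on $\mathcal F^1$ is
$$\rho_T^*(\mathcal O)=\sup_S\ \inf_M\ \sup_{O\in\mathcal O}\ \sup_{f\in\mathcal F^1}\mathbb E\|\hat x_T-x^*\|.$$
Function-error lies between $\lambda$ and $1$ times point-error, so it has the same exponent.

For $\kappa>1$, Ramdas and Singh found the point-error rate $T^{-1/(2\kappa-2)}$ in every dimension. This is also the rate for actively learning a threshold on a line (Castro and Nowak, 2008). They treat $\kappa=1$ only for $d=1$, where the algorithm of Burnashev and Zigangirov (1974), BZ for short, converges exponentially.

The endpoint is the most demanding test of their analogy. A method that wastes half its queries keeps a polynomial rate, but it turns an exponential rate into its square root. So we ask: *how much of the error exponent of one-dimensional active learning survives in $d$ dimensions?*

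**Theorem 1.**

*(a) There is an absolute constant $C$ such that, for all $d$, $\lambda$ and $T\ge2$,*
$$\rho_T^*(\mathcal O_1)\le\exp\Big(-\frac{\lambda^2T}{2+\pi}+C\lambda\sqrt{T\log T}\Big).$$
*Conversely, $\rho^*_T(\mathcal O_1)=\Omega\big(T^{-2}\big(\tfrac{1+\sqrt{1-\lambda^2}}2\big)^T\big)$, a bound with exponent $\lambda^2/4+O(\lambda^4)$.*

*(b) For every $d$ and $\sigma>0$, all limit points of $-\frac1T\log\rho_T^*(O_\sigma)$ lie between*
$$\frac{\lambda^2}{2(d+1)\sigma^2}-C_{d,\sigma}\lambda^3\qquad\text{and}\qquad\frac{\lambda^2}{2(d+1)\sigma^2}.$$

By (a), for small $\lambda$, more than $77\%$ of the best possible one-dimensional exponent survives in every dimension. By (b), spreading Gaussian noise over more dimensions makes the problem strictly easier. With $d\sigma^2=1$, the leading coefficient rises from $1/4$ at $d=1$ towards $1/2$.

**Earlier work.** On a line, probabilistic bisection goes back to Horstein (1963), and Waeber et al. (2013) proved that its expected error decays geometrically. For $\pm1$-valued gradients, the one-dimensional bound in Ramdas and Singh (2013a) reads $O(e^{-\lambda^2T/8})$ in our normalization. Theorem 1(a) has a better exponent in all dimensions.

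In higher dimensions, sharp minima are usually handled by restarts or geometrically decaying steps (Xu et al., 2017; Davis et al., 2019). With bounded gradients, restarts reach accuracy $\varepsilon$ with probability $1-\delta$ after $O\big(\lambda^{-2}\log\frac1\varepsilon\,\log\frac{\log(1/\varepsilon)}\delta\big)$ queries. The logarithms multiply, so in expectation this gives only $e^{-\Omega(\lambda\sqrt T)}$. Theorem 1(a) gives $O\big(\lambda^{-2}\log\frac2{\varepsilon\delta\lambda}\big)$ queries and needs only a second moment.

Chatterjee et al. (2016) single out $|x|$ as a case that their adaptive bisection does not cover. Van Parys (2026) studies the failure exponent at a fixed accuracy, whereas our accuracy shrinks exponentially. We know of no earlier dimension-free bound on the expected error that is exponential in $T$, and of no determination of the exponent for $d\ge2$.

### 1.1 Summary of contributions

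- We reduce nonsmooth convex optimization to one-dimensional bisection with no dependence on $d$. Ramdas and Singh asked whether one-dimensional active learning can serve as such a subroutine. Their later coordinate method (2013b) needs smoothness and uniform convexity, and its bound depends on $d$.
- We turn a guarantee that *some* query is close to $x^*$ into a guarantee for one output, with no loss in the exponent.
- We prove upper and lower bounds for a range of moments of the error. For $O_\sigma$ they agree to leading order in $\lambda$ for every moment of order at most $d$.

## 2 From bisection to sharp minima

Put $u(v)=v/\|v\|$ and $u(0)=0$. We use the elementary bound
$$\|u(v)-u(v')\|\le2\|v-v'\|/\|v\|\qquad(v\ne0).\tag{1}$$
For $f\in\mathcal F^\kappa$, convexity gives
$$\langle g(x),u(x-x^*)\rangle\ge\lambda\|x-x^*\|^{\kappa-1}\qquad(x\ne x^*).\tag{2}$$

On a line, $u$ is the sign, and (2) says that $\hat g$ is a noisy label. Probabilistic bisection keeps a density for $x^*$, queries its median, and reweights the two sides according to the label. The density at $x^*$ then grows exponentially, which forces the queries to approach $x^*$.

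We give two extensions to $\mathbb R^d$. Each is a *learner*: it receives pairs $(x_t,h_t)\in S\times\mathbb R^d$, and before round $t$ it displays a continuous field $V_t:S\to\mathbb R^d$ with $\|V_t\|\le1$. The field measures how far a point is from being a median, and $h_t$ will be a small multiple of the observed gradient. Both learners have a parameter $m>0$, the moment of the error to be controlled. Theorem 1 uses $m=1$.

### 2.1 One bisection in every direction

Let $w$ be uniform on the sphere of radius $\sqrt d$, and let $c=\mathbb E|w_1|$. By symmetry,
$$\mathbb E\langle w,v\rangle^2=\|v\|^2,\qquad \mathbb E\big[w\operatorname{sign}\langle w,v\rangle\big]=c\,u(v).\tag{3}$$
A standard Gaussian vector $\zeta$ satisfies $\sqrt{2/\pi}=\mathbb E|\zeta_1|=c\,\mathbb E\|\zeta\|/\sqrt d\le c$. Hence $\gamma_d:=c^{-2}\in[1,\pi/2]$. This is the constant of random hyperplane rounding (Nesterov, 1998). Fix any $\gamma\in[\gamma_d,\pi/2]$.

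The **sliced learner** keeps a density $p_t^w$ on $\mathbb R$ for each $w$, initially standard normal. It treats $\langle w,h_t\rangle$ as a label at the point $\langle w,x_t\rangle$:
$$p_{t+1}^w(s)=\frac{p_t^w(s)}{N_t^w}\exp\Big(\frac{\langle w,h_t\rangle}{mc}\operatorname{sign}(\langle w,x_t\rangle-s)\Big),$$
where $N_t^w$ normalizes. Its field is
$$V_t(x)=\frac1c\,\mathbb E_w\Big[w\int\operatorname{sign}(\langle w,x\rangle-s)\,p_t^w(s)\,ds\Big].$$
This is continuous, and $\|V_t\|\le1$ because $\mathbb E|\langle w,e\rangle|=c$ for unit vectors $e$.

Define $u_\varepsilon(v)=\mathbb E\,u(v-\varepsilon\zeta/\sqrt d)$. This is the gradient of a rotation-invariant convex function, so it is a nonnegative multiple of $v$. Also $\|u_\varepsilon\|\le1$, and (1) gives $\|u_\varepsilon(v)-u(v)\|\le2\varepsilon/\|v\|$.

**Lemma 1.** *For all inputs, all $y\in S$ and all $\varepsilon\in(0,1]$,*
$$\sum_{t=1}^T\Big(\langle h_t,u_\varepsilon(x_t-y)\rangle-\frac\gamma{2m}\|h_t\|^2\Big)\le m\log\frac2\varepsilon+\sum_{t=1}^T\langle h_t,V_t(x_t)\rangle.$$

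*Proof.* A $\pm1$-valued variable $X$ satisfies $\log\mathbb Ee^{aX}\le a\mathbb EX+a^2/2$, by Hoeffding's lemma. Apply this to $N^w_t$ and average over $w$ to get
$$m\,\mathbb E_w\log N_t^w\le\langle h_t,V_t(x_t)\rangle+\frac\gamma{2m}\|h_t\|^2.$$
Let $Y=y+\varepsilon\zeta/\sqrt d$, with $\zeta$ independent of $w$. By (3),
$$m\,\mathbb E\log\frac{p_{T+1}^w(\langle w,Y\rangle)}{p_1^w(\langle w,Y\rangle)}=\sum_t\Big(\langle h_t,u_\varepsilon(x_t-y)\rangle-m\,\mathbb E_w\log N_t^w\Big).$$
Given $w$, the variable $\langle w,Y\rangle$ has law $N(\langle w,y\rangle,\varepsilon^2)$. Its KL divergence from $p^w_{T+1}$ is nonnegative. So the conditional mean of the logarithm on the left is at most its KL divergence from $p_1^w$, which is
$$\log(1/\varepsilon)+\tfrac12\big(\varepsilon^2+\langle w,y\rangle^2-1\big).$$
Since $\|y\|\le1$, the average over $w$ is at most $\log(2/\varepsilon)$. ∎

### 2.2 One bisection in $\mathbb R^d$

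For isotropic noise we use a single density, in the spirit of weighted-median search on graphs (Emamjomeh-Zadeh et al., 2016). Let $m\le d$. The **volume learner** starts from the uniform density $p_1$ on the ball $B(0,2)$ and accepts inputs with $\|h_t\|\le m/(2d)$. It sets
$$V_t(x)=\int u(x-y)\,p_t(y)\,dy,\qquad p_{t+1}(y)=p_t(y)\,\frac{1+\frac dm\langle h_t,u(x_t-y)\rangle}{1+\frac dm\langle h_t,V_t(x_t)\rangle}.$$

Give the two learners the *scores*
$$\Gamma(z,\ell)=z-\frac{\gamma\ell^2}{2m}\quad\text{(sliced)},\qquad\Gamma(z,\ell)=\frac md\log\Big(1+\frac dmz\Big)\quad\text{(volume)}.$$
Both are nondecreasing in $z$ and nonincreasing in $\ell\ge0$. By concavity, $\Gamma(az,a\ell)\ge a\Gamma(z,\ell)$ for $a\in[0,1]$.

**Lemma 2.** *Let $y\in S$ and $r\in(0,1]$. Suppose that $\|h_t\|\le1$ for all $t$, and that $\|x_t-y\|\ge r$ whenever $h_t\ne0$. Then either learner satisfies*
$$\sum_t\Gamma\big(\langle h_t,u(x_t-y)\rangle,\|h_t\|\big)\le m\log\frac{2T}r+2+\sum_t\langle h_t,V_t(x_t)\rangle.$$

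*Proof.* For the sliced learner, take $\varepsilon=r/T$ in Lemma 1. Replacing $u_\varepsilon$ by $u$ costs at most $2/T$ per round.

For the volume learner, move $y$ within $B(y,r/T)\subset B(0,2)$. By (1), each term $\log(1+\frac dm\langle h_t,u(x_t-y)\rangle)$ changes by at most $2/T$. This ball has $p_{T+1}$-mass at most $1$, so
$$1\ge\Big(\frac r{2T}\Big)^de^{-2}\prod_t\frac{1+\frac dm\langle h_t,u(x_t-y)\rangle}{1+\frac dm\langle h_t,V_t(x_t)\rangle}.$$
Take logarithms, multiply by $m/d\le1$, and use $\log(1+a)\le a$ on the denominators. ∎

### 2.3 Choosing the query

In general no point is a median in every direction. It is enough for the imbalances to cancel.

Call $x\in S$ *balanced* for a continuous field $W$ if $\langle W(x),x-y\rangle\le0$ for all $y\in S$. Any fixed point of $x\mapsto\Pi_S(x-W(x))$ is balanced, so one exists by Brouwer's theorem. All such choices are made by measurable selection.

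Given a balanced $x$ and a vector $h$, define the *trimmed* vector
$$h^\circ=h-\frac{\langle h,W(x)\rangle_+}{\|W(x)\|^2}\,W(x),$$
with $h^\circ=h$ if $W(x)=0$. Then
$$\langle h^\circ,W(x)\rangle\le0,\qquad\|h^\circ\|\le\|h\|,\qquad\langle h^\circ,x-y\rangle\ge\langle h,x-y\rangle\quad\text{for all }y\in S.\tag{4}$$
Choosing queries by a fixed point is the idea of defensive forecasting (Vovk et al., 2005). Trimming is a variant of the constraint reduction of Cutkosky and Orabona (2018).

To allow heavy tails we shrink large gradients, in the manner of Catoni (2012). For $K\ge1$ and $\beta>0$, put
$$h=\operatorname{artanh}\Big(\frac{\beta\|\hat g\|}{1+K\beta^2\|\hat g\|^2}\Big)\,u(\hat g).\tag{5}$$
Then $\|h\|\le\min(1,\beta\|\hat g\|)$, and for all $\|v\|\le1$ (Appendix, Lemma 5),
$$\begin{aligned}e^{-\langle h,v\rangle+(K-\frac12)\|h\|^2}&\le1-\beta\langle\hat g,v\rangle+K\beta^2\|\hat g\|^2,\\ e^{-2\langle h,v\rangle}&\le1-2\beta\langle\hat g,v\rangle+2K\beta^2\|\hat g\|^2.\end{aligned}\tag{6}$$

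These pieces already recover the known point-error rate for $\kappa>1$ from bisections alone. Take $m=1$, $K=(1+\gamma)/2$ and $\beta=T^{-1/2}$. In each round, query a balanced point of the sliced learner's field and feed the learner $h_t^\circ$. Return the centre of a smallest ball, centred in $S$, that contains more than half of the queries.

**Proposition 1.** *For $\kappa>1$, $f\in\mathcal F^\kappa$ and any oracle in $\mathcal O_1$, this method has point-error $O\big((\log(T/\delta)/\sqrt T)^{1/(\kappa-1)}\big)$ with probability at least $1-\delta$. The constant depends only on $\kappa$ and $\lambda$, and the method uses neither.*

*Proof.* Fix $r\le1$, and let $n$ count the queries at distance at least $r$ from $x^*$. Put $v_t=u_{r/4}(x_t-x^*)$. By (2), $\langle g(x_t),v_t\rangle$ is at least $\lambda r^{\kappa-1}/2$ at these queries and is nonnegative at the others. By (6), the variable
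$$\exp\Big(\tfrac12\beta\lambda r^{\kappa-1}n-K-\sum_t\big(\langle h_t,v_t\rangle-\tfrac\gamma2\|h_t\|^2\big)\Big)$$
has mean at most $1$. By Lemma 1 and (4), the sum is at most $\log(8/r)$.

Markov's inequality now gives $n<T/2$ with probability at least $1-\delta$, provided $\lambda r^{\kappa-1}\sqrt T>4\log\frac{30}{r\delta}$. In that case the output ball has radius at most $r$ and meets $B(x^*,r)$, so the error is at most $2r$. ∎

## 3 Lower bounds using Hölder's inequality

The argument is a continuous version of Arıkan's (1996) converse for guessing. Merhav (2014) gives related bounds for sending a parameter over a channel.

**Theorem 2.** *Let $m>0$. In each case below there is a set $S$ on which every method has $\sup_{f\in\mathcal F^1}\mathbb E\|\hat x_T-x^*\|^m=\Omega(T^{-2m}q^T)$ as $T\to\infty$.*

*(a) For one fixed oracle in $\mathcal O_1$, with*
$$q=\Big(\frac{(1+\lambda)^{1/(1+m)}+(1-\lambda)^{1/(1+m)}}2\Big)^{1+m}.$$

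*(b) For $O_\sigma$, with $q=\exp\big(-\frac{m\lambda^2}{2(m+d)\sigma^2}\big)$.*

### 3.1 Proof of Theorem 2

Let $k=1$ in (a) and $k=d$ in (b), and put $\theta=k/(k+m)$. Let $S$ be the ball of radius $1/2$ in $\mathbb R^k\subset\mathbb R^d$. Draw $y$ uniformly from the concentric $k$-dimensional ball of radius $1/T$, and set $f_y(x)=\lambda\|x-y\|$. In (a), the oracle returns $\hat g\in\{\pm e_1\}$ with mean $\lambda u(x-y)$. In both cases the values carry independent $N(0,1)$ noise.

Let $Q$ be the law of the transcript when the gradients are pure noise (fair signs or centred Gaussians) and the values have mean $\lambda\|x\|$. Let $L_y$ be the likelihood ratio of the transcript under $f_y$ against $Q$.

Condition on the past. Under $Q$, the $\theta$-th power of the likelihood ratio of one gradient has mean at least $q^\theta$. For one value this mean is at least $e^{-\theta/T}$, since the two Gaussian means differ by at most $1/T$. Therefore
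$$\mathbb E_QL_y^\theta\ge(q^T/e)^\theta.$$

Let $R=\max(\|\hat x_T-y\|,\varepsilon)$, where $\varepsilon<1$. Write $\mathbb E'$ for expectation when the transcript has law $Q$ and is independent of $y$. Integrating over $y$ in polar coordinates about $\hat x_T$ gives
$$\mathbb E'R^{-k}\le T^k\big(1+k\log\tfrac1\varepsilon\big)\le T^k\big(1+\log\tfrac1\varepsilon\big)^k.$$
Since $m\theta=k(1-\theta)$, Hölder's inequality gives
$$\mathbb E'L_y^\theta\le(\mathbb E'L_yR^m)^\theta\,(\mathbb E'R^{-k})^{1-\theta}.$$
The quantity $\mathbb E'L_yR^m$ is the mean of $R^m$ under the true model. Hence
$$\mathbb E\|\hat x_T-y\|^m\ge\frac{q^T}{e\,T^m(1+\log(1/\varepsilon))^m}-\varepsilon^m.$$
Taking $\varepsilon=q^{T/m}e^{-T}$ completes the proof. ∎

## 4 Upper bounds using Balanced-BZ

**Theorem 3.** *Let $T\ge2$. In each case below there is a method whose guarantee holds for all $f\in\mathcal F^1$.*

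*(a) For $0<m\le\gamma$ and all oracles in $\mathcal O_1$,*
$$\mathbb E\|\hat x_T-x^*\|^m\le\exp\Big(-\frac{m\lambda^2T}{2(m+\gamma)}+C_m\lambda\sqrt{T\log T}\Big).$$

*(b) For $0<m\le d$ and the oracle $O_\sigma$, with $C=C_{m,d,\sigma}$,*
$$\mathbb E\|\hat x_T-x^*\|^m\le\exp\Big(-\frac{m\lambda^2T}{2(m+d)\sigma^2}+C\lambda^3T+C\lambda\sqrt{T\log T}\Big).$$

Theorem 1 follows from Theorems 2 and 3 with $m=1$ and $\gamma=\pi/2$.

Lemma 2 will force some query to be exponentially close to $x^*$, but it does not say which one. Spending a constant fraction of the budget to find out would lower the exponent.

Instead, we arrange that every query helps to decide between every pair of candidates. A query far from both yields evidence against each at some rate $\alpha$. A query near one yields evidence against the other at rate $2\alpha$.

**Ingredients.** We need a learner, a map $\hat g\mapsto h$ into its admissible inputs with $\|h\|\le1$, and numbers $\alpha\in(0,m]$ and $\nu>0$. At every query we require $\mathbb E\|h\|^2\le\nu$. At every query $x\ne x^*$ we require, with $z=\langle h,u(x-x^*)\rangle$,
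$$\mathbb Ee^{-\Gamma(z,\|h\|)}\le e^{-\alpha},\qquad\mathbb Ee^{-2z}\le e^{-2\alpha}.\tag{7}$$
Let $\eta\in(0,1)$ be a parameter.

**Windows.** For $1\le\tau\le T+1$ and $1\le j\le5T$, define
$$\chi_t^{\tau,j}(x)=\begin{cases}0,&t<\tau,\\1,&t=\tau,\\\min\{1,(3-2^j\|x-x_\tau\|)_+\},&t>\tau.\end{cases}$$
This soft indicator of a ball about $x_\tau$ is continuous in $x$ and is known before round $t$. Put
$$a_t^{\tau,\tau',j}=(1-\chi_t^{\tau,j})(1-\chi_t^{\tau',j}).$$
When no argument is shown, these functions are evaluated at $x_t$.

**Players.** Each player $P$ displays a continuous field $F_t^P$ of norm at most $1$. There are two kinds.

- For each $(\tau,\tau',j)$ there is a *copy* of the learner. It receives $(x_t,a_t^{\tau,\tau',j}h_t^\circ)$ and displays $a_t^{\tau,\tau',j}(x)V_t(x)$, where $V_t$ is that copy's own field. Thus it sleeps inside two windows.
- For each $(\tau,j)$ there is a *counter*. It holds $\xi_t=\sum_{i<t}\chi_i^{\tau,j}h_i^\circ$ and displays $\chi_t^{\tau,j}(x)\,\xi_t/\psi(\xi_t)$, where $\psi(\xi)=\sqrt{\eta^{-2}+\|\xi\|^2}$.

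There are $5T(T+1)(T+2)\le T^7$ players. The gain of $P$ before round $t$ is $G_t^P=\sum_{i<t}\langle h_i^\circ,F_i^P(x_i)\rangle$.

**Evidence.** For $y\in S$, write $z_t(y)=\langle h_t,u(x_t-y)\rangle$, using the untrimmed $h_t$. Define
$$\log\Psi^{\tau,\tau',j}(y)=\sum_{t:\,x_t\ne y}\Big[a_t^{\tau,\tau',j}\big(\alpha-\Gamma(z_t(y),\|h_t\|)\big)+\chi_t^{\tau',j}\big(2\alpha-2z_t(y)\big)\Big].$$
The evidence against $y$ is $\Psi(y)=\sum_{\tau,\tau',j}\Psi^{\tau,\tau',j}(y)$. It is bounded away from zero on $S$.

> **Algorithm 1: Balanced-BZ**
>
> For $t=1,\dots,T$:
> 1. Form the field $W_t=\sum_Pe^{\eta G_t^P}F_t^P$.
> 2. Query a point $x_t$ that is balanced for $W_t$.
> 3. Map the answer to $h_t$, trim it against $W_t(x_t)$ to get $h_t^\circ$, and update all players.
>
> **Output:** a point $\hat x_T\in S$ with $\Psi(\hat x_T)\le2\inf_S\Psi$.

### 4.1 Proof of Theorem 3

The next two lemmas hold for every sequence of answers. Put
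$$H=\sum_t\|h_t\|^2,\qquad\Delta=\frac{7\log T}\eta+\eta H.$$

**Lemma 3.** *Every player has $G_{T+1}^P\le\Delta$, and every counter has $\|\xi_{T+1}\|\le2\Delta$.*

*Proof.* Let $Z_t=\sum_Pe^{\eta G_t^P}$. Using $e^a\le1+a+a^2$ for $|a|\le1$, and then (4),
$$Z_{t+1}\le(1+\eta^2\|h_t\|^2)Z_t+\eta\langle h_t^\circ,W_t(x_t)\rangle\le(1+\eta^2\|h_t\|^2)Z_t.$$
So $Z_{T+1}\le T^7e^{\eta^2H}$, which gives the first claim.

Concavity of the square root gives $\psi(\xi+v)\le\psi(\xi)+\langle v,\xi\rangle/\psi(\xi)+\eta\|v\|^2/2$. Summing over rounds,
$$\|\xi_{T+1}\|\le\eta^{-1}+\Delta+\eta H/2\le2\Delta.\qquad∎$$

The key step is that two distant points cannot both have little evidence against them.

**Lemma 4.** *If $y,y'\in S$ and $D=\|y-y'\|\ge e^{-T}$, then*
$$D^m\le(32T^2)^m\,e^{4+5\Delta-\alpha T}\sqrt{\Psi(y)\Psi(y')}.$$

*Proof.* Choose $j$ so that $r=2^{-j}\in(\frac D{16T},\frac D{8T}]$. Since $16Te^T\le2^{5T}$, we have $1\le j\le5T$.

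Let $\tau$ be the first round with $\|x_\tau-y\|<r$, or $T+1$ if there is none. Define $\tau'$ in the same way from $y'$. Abbreviate $\chi_t=\chi_t^{\tau,j}$, $\chi_t'=\chi_t^{\tau',j}$ and $a_t=a_t^{\tau,\tau',j}$. By the triangle inequality,
$$\|x_t-y\|<r\ \Rightarrow\ \chi_t=1,\qquad\chi_t>0\ \Rightarrow\ \|x_t-y\|<4r\le\frac D{2T}.$$
The same holds for $y'$ and $\chi_t'$. It follows that $\chi_t\chi_t'=0$, and so
$$a_t+\chi_t+\chi_t'=1.\tag{8}$$
If $x_t=y$, then $a_t=\chi_t'=0$. So the rounds omitted from $\Psi^{\tau,\tau',j}(y)$ would contribute nothing, and likewise for $\Psi^{\tau',\tau,j}(y')$.

*Rounds far from both points.* The copy $(\tau,\tau',j)$ receives a nonzero input only when $x_t$ is at distance at least $r$ from both $y$ and $y'$. By (4) and the properties of $\Gamma$,
$$a_t\Gamma(z_t(y),\|h_t\|)\le\Gamma\big(\langle a_th_t^\circ,u(x_t-y)\rangle,\|a_th_t^\circ\|\big).$$
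Apply Lemma 2 to this copy. The last sum in that lemma is exactly the copy's gain, so Lemma 3 gives
$$\sum_ta_t\Gamma(z_t(y),\|h_t\|)\le m\log\frac{32T^2}D+2+\Delta.\tag{9}$$
The same bound holds with $y'$ in place of $y$.

*Rounds near one point.* If $\chi_t'>0$, then (1) gives $\|u(x_t-y)-u(y'-y)\|\le1/T$. By (4) and Lemma 3 for the counter $(\tau',j)$,
$$\sum_t\chi_t'z_t(y)\le\Big\langle\sum_t\chi_t'h_t^\circ,\ u(y'-y)\Big\rangle+1\le2\Delta+1.\tag{10}$$
Symmetrically, $\sum_t\chi_tz_t(y')\le2\Delta+1$.

Now add $\log\Psi^{\tau,\tau',j}(y)$ and $\log\Psi^{\tau',\tau,j}(y')$. By (8), the terms containing $\alpha$ sum to $2\alpha T$. By (9) and (10),
$$\log\big(\Psi(y)\Psi(y')\big)\ge2\alpha T-2m\log\frac{32T^2}D-10\Delta-8.$$
Rearranging proves the lemma. ∎

**From evidence to error.** The weights $a_t^{\tau,\tau',j}$ and $\chi_t^{\tau',j}$ are nonnegative, have sum at most $1$, and are fixed before $\hat g_t$ is drawn. By convexity of the exponential and (7), each round's factor in $\Psi^{\tau,\tau',j}(x^*)$ has conditional mean at most $1$. Hence $\mathbb E\Psi(x^*)\le T^7$.

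Let $D=\|\hat x_T-x^*\|$. We have $\Psi(\hat x_T)\le2\Psi(x^*)$, and $D^m\le D^{m(1-\eta)}$ because $D\le1$. Lemma 4 therefore gives
$$D^m\le e^{-mT}+T^{C_m/\eta}\,e^{-(1-\eta)\alpha T}\,\Psi(x^*)^{1-\eta}\,e^{5\eta H}.$$
Since $e^{5a}\le1+e^5a$ on $[0,1]$, we have $\mathbb Ee^{5H}\le\exp(e^5\nu T)$. Apply Hölder's inequality, use $\alpha\le m$, and enlarge $C_m$ to obtain
$$\mathbb ED^m\le\exp\Big(-\alpha T+\eta(\alpha+e^5\nu)T+\frac{C_m\log T}\eta\Big).$$
Choose $\eta=\sqrt{\log T/((\alpha+\nu)T)}$. Enlarging $C_m$ again,
$$\mathbb E\|\hat x_T-x^*\|^m\le\exp\Big(-\alpha T+C_m\sqrt{(\alpha+\nu)T\log T}\Big).\tag{11}$$
If this value of $\eta$ is at least $1$, then the right side of (11) is at least $1$, and any output will do.

**Checking the ingredients.** For part (a), use the sliced learner and the map (5), with
$$K=\frac12+\frac\gamma{2m}\ge1,\qquad\beta=\frac\lambda{2K}.$$
Take expectations in (6) with $v=u(x-x^*)$, and use (2). This gives (7) with
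$$\alpha=\beta\lambda-K\beta^2=\frac{m\lambda^2}{2(m+\gamma)}.$$
We may take $\nu=\beta^2$. Then $\alpha\le m$ and $\alpha+\nu\le\lambda^2$, so (11) proves part (a).

For part (b), use the volume learner. For small $\lambda$, Lemma 6 in the Appendix supplies the ingredients, with $\alpha=\frac{m\lambda^2}{2(m+d)\sigma^2}-O(\lambda^3)$ and $\nu=O(\lambda^2)$. Then (11) gives the claim. For all remaining $\lambda$, the claim is trivial once $C$ is large enough. ∎

## 5 Discussion and future work

The analogy between convex optimization and one-dimensional active learning extends to $\kappa=1$, where it fixes the exponent up to a small absolute factor. Lemma 1 shows why. Locating a point to accuracy $\varepsilon$ costs $d\log(1/\varepsilon)$ nats, but locating its projection on a line costs only $\log(1/\varepsilon)$, and one gradient labels all the lines at once. The price is the rounding constant $\gamma_d$, which equals $1$, $\pi^2/8$ and $4/3$ for $d=1,2,3$ and never exceeds $\pi/2$.

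Other moments give further consequences. Taking $m$ small in Theorem 3(a) shows that, for every $R<\lambda^2/\pi$, error $e^{-RT}$ is attainable with probability tending to $1$, uniformly in $d$. For $O_\sigma$ and $d\ge2$, the optimal exponent of the mean squared error is $\frac{\lambda^2}{(d+2)\sigma^2}+O(\lambda^3)$. The upper bounds use convexity only through (2), so they also apply to stochastic root finding for fields that satisfy that inequality.

Three questions remain open.

- For the class $\mathcal O_1$ and $d\ge2$, we have not closed the gap between $\lambda^2/(2+2\gamma_d)$ and $\lambda^2/4$.
- For $O_\sigma$, we have found only the leading term of the exponent in $\lambda$.
- Our results concern the number of queries. Balanced-BZ integrates over directions and solves a fixed-point problem in each round, and we make no claim about its running time.

## References

- E. Arıkan. An inequality on guessing and its application to sequential decoding. *IEEE Trans. Inf. Theory*, 1996.
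- M. Burnashev and K. Zigangirov. An interval estimation problem for controlled observations. *Problems Inf. Transmission*, 1974.
- R. Castro and R. Nowak. Minimax bounds for active learning. *IEEE Trans. Inf. Theory*, 2008.
- O. Catoni. Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.*, 2012.
- S. Chatterjee, J. Duchi, J. Lafferty and Y. Zhu. Local minimax complexity of stochastic convex optimization. arXiv:1605.07596, 2016.
- A. Cutkosky and F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. *COLT*, 2018.
- D. Davis, D. Drusvyatskiy and V. Charisopoulos. Stochastic algorithms with geometric step decay converge linearly on sharp functions. arXiv preprint, 2019.
- E. Emamjomeh-Zadeh, D. Kempe and V. Singhal. Deterministic and probabilistic binary search in graphs. *STOC*, 2016.
- M. Horstein. Sequential transmission using noiseless feedback. *IEEE Trans. Inf. Theory*, 1963.
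- N. Merhav. Exponential error bounds on parameter modulation–estimation for discrete memoryless channels. *IEEE Trans. Inf. Theory*, 2014.
- Y. Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. *Optim. Methods Softw.*, 1998.
- A. Ramdas and A. Singh. Optimal rates for first-order stochastic convex optimization under Tsybakov noise condition. *ICML*, 2013a.
- A. Ramdas and A. Singh. Algorithmic connections between active learning and stochastic convex optimization. *ALT*, 2013b.
- B. van Parys. A stochastic subgradient method with optimal failure exponent. arXiv:2609.37425, 2026.
- V. Vovk, A. Takemura and G. Shafer. Defensive forecasting. *AISTATS*, 2005.
- R. Waeber, P. Frazier and S. Henderson. Bisection search with noisy responses. *SIAM J. Control Optim.*, 2013.
- Y. Xu, Q. Lin and T. Yang. Stochastic convex optimization: faster local growth implies faster global convergence. *ICML*, 2017.

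## Appendix

### Section 2

**Lemma 5.** *For $K\ge1$, the map (5) satisfies $\|h\|\le\min(1,\beta\|\hat g\|)$ and both inequalities in (6).*

*Proof.* Put $a=\beta\|\hat g\|$, $b=\|h\|$ and $s=\langle u(\hat g),v\rangle\in[-1,1]$. Since $\tanh b=a/(1+Ka^2)$ and $K\ge1$,
$$b^2\le\sinh^2b=\frac{a^2}{(1+Ka^2)^2-a^2}\le\frac{a^2}{1+Ka^2}.$$
This gives $b\le\min(1,a)$. Since $x/(1+x)\le\log(1+x)$, it also gives $e^{Kb^2}\le1+Ka^2$.

By convexity in $s$,
$$e^{-bs}\le(1-s\tanh b)\cosh b\le e^{b^2/2}(1-s\tanh b).$$
Multiplying by $e^{(K-1/2)b^2}$ gives at most $(1+Ka^2)(1-s\tanh b)=1-as+Ka^2$. This is the first inequality.

The second reads $e^{-2bs}\le1-2as+2Ka^2$. By convexity it suffices to check $s=\pm1$. There $e^{-2bs}=\frac{1-as+Ka^2}{1+as+Ka^2}$, and
$$(1-2as+2Ka^2)(1+as+Ka^2)=1-as+(3K-2)a^2+2K^2a^4\ge1-as+Ka^2.\qquad∎$$

### Section 4

**Lemma 6.** *Let $0<m\le d$, $K=\frac12+\frac d{2m}$ and $\beta=\frac\lambda{2K\sigma^2}$. Set $h=\beta\hat g$ if $\beta\|\hat g\|\le m/(2d)$, and $h=0$ otherwise. For $O_\sigma$ and all sufficiently small $\lambda$, the volume learner satisfies (7) with*
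$$\alpha=\frac{m\lambda^2}{2(m+d)\sigma^2}-C\lambda^3\in(0,m],$$
*and $\mathbb E\|h\|^2\le C\lambda^2$. Here $C$ and the range of $\lambda$ depend only on $m$, $d$ and $\sigma$.*

*Proof.* Let $s=\beta\langle\hat g,u(x-x^*)\rangle$. We claim that, for a constant $C'$ depending on $m$ and $d$,
$$\begin{aligned}e^{-\Gamma(z,\|h\|)}&\le1-(s-Ks^2)+C'\beta^3\|\hat g\|^3,\\ e^{-2z}&\le1-2(s-Ks^2)+C'\beta^3\|\hat g\|^3.\end{aligned}$$
If $\hat g$ is not truncated, then $z=s$. The claim follows from Taylor's theorem for $(1+\frac dms)^{-m/d}$ and $e^{-2s}$ on $|s|\le m/(2d)$, using $K\ge1$ for the latter. If $\hat g$ is truncated, both left sides equal $1$, and the claim follows from $|s|\le(2d/m)^2\beta^3\|\hat g\|^3$.

Let $\mu=\langle g(x),u(x-x^*)\rangle$, which lies in $[\lambda,1]$ by (2). Then
$$\mathbb E(s-Ks^2)=\beta\mu-K\beta^2(\sigma^2+\mu^2).$$
For $\lambda\le\sigma^2$ we have $2K\beta\le1$, so this is nondecreasing in $\mu\in[0,1]$. It is therefore at least its value at $\mu=\lambda$, which is
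$$\frac{\lambda^2}{4K\sigma^2}-O(\lambda^4)=\frac{m\lambda^2}{2(m+d)\sigma^2}-O(\lambda^4).$$
The second and third moments of $\|\hat g\|$ are bounded in terms of $d$ and $\sigma$. Taking expectations and using $1-a\le e^{-a}$ gives (7). Finally, $\mathbb E\|h\|^2\le\beta^2\,\mathbb E\|\hat g\|^2=O(\lambda^2)$. ∎
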